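# PREDICTION TRAINING, RARE EXCEPTIONS, AND A HALLUCINATION SCALING LAW FOR AN ATTENTION MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Long-tailed data are usually expected to produce power-law learning curves. We show that softmax attention can break this relation, and we compute the law that replaces it. Our model is one attention head with a score for each token, fixed values, and a fixed prediction head, trained by constant-step gradient descent on the population loss. A shared token supports a default answer, and a sparse, regularly varying set of exceptions requires other answers. Cost-weighted token frequencies follow Zipf's law with exponent $\alpha>1$, and $R(a)$ of the first $a$ tokens are exceptions. For two-token contexts satisfying a margin condition, the exception of rank $a$ is permanently learned at a step $T_a$ with

$$\log\frac{T_a}{a^\alpha}\sim\frac{\pi}{2\sin(\pi/\alpha)}\,\frac{a}{R(a)}.$$

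The hallucination rate has a transition at $R(N)\asymp N/\log N$. It keeps the usual exponent above this scale, has a continuously varying exponent at this scale, and decays more slowly than every power of training time below it. For sufficiently rare exceptions, the law extends to bounded-length contexts with a large initial shared score and, with another constant, to a binary model with trained bounded values. With fixed values, freezing the shared score at a large value restores a power law. Under an angle condition on the fixed values, a mixture energy separates wrong default answers from correct ones.

## 1 INTRODUCTION

A language model can fail by applying a common pattern to a case where it does not hold. Such an error can recur across generations, so agreement between sampled answers may not expose it. Whether further training will remove these errors depends on how quickly the model reaches the rare cases in its data. The standard expectation is that a fact of frequency $p$ is learned after about $1/p$ updates. Zipf's law then gives an error rate that falls as a power of training time (Hutter, 2021; Michaud et al., 2023).

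Anonymous (2027) studies how prediction training shapes the states from which answers are produced. In an attention model with finitely many components and one target, that work shows that representations contract near the optimum and identifies the direction of their remaining differences. The analysis motivates a hallucination detector based on local mixture energy. All contexts in the analytical model approach their optimal prediction, however, so the errors to be detected lie outside the theory. This raises a question about the same training process: which errors does it leave on long-tailed data, and how long do they last?

We answer this question for data consisting of a default rule and a sparse set of exceptions. The process that contracts ordinary contexts also obstructs the exceptions. Each ordinary token that loses attention transfers score to a shared token, whose growing score suppresses the gradient of every exception not yet learned. Under the margin and frequency assumptions of Section 3, we determine the logarithm of the resulting delay, including its leading constant. It is proportional to the number of token types per exception type. When exceptions are polynomially sparse, $k$ updates learn only polylogarithmically many of them, even with exact population gradients and no capacity limit.

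The same analysis describes the states that precede these errors. With fixed values, correct and incorrect default answers come from states that approach one point at different scales. Under an angle condition, mixture energy applied to these states has AUROC tending to one. Every score based only on a fixed number of sampled answers has AUROC tending to one half.

## 2 Related Work

**Attention training and representation geometry.** Ataee Tarzanagh et al. (2023) relate attention training to maximum-margin token selection. Y. Li et al. (2024) analyze next-token prediction, and Vasudeva et al. (2024) obtain global convergence rates for nearly orthogonal tokens. Guo et al. (2024) derive logarithmic growth of an attention-sink logit in a simplified model. These results concern finitely many tokens or examples. We take the shared-score model, prediction costs, and mixture energy from Anonymous (2027), and follow training through infinitely many learning events.

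**Scaling laws and slow softmax dynamics.** Kunstner & Bach (2025) derive gradient-descent scaling laws for linear bigram models under Zipf's law. Liu et al. (2026) connect a one-third time exponent to the concentration of softmax weights. The ability of a saturated softmax to delay learning is well known (Mei et al., 2020), and G. Li et al. (2023) construct decision processes on which softmax policy gradient needs exponential time. Here the saturation is generated by a long-tailed distribution, and we compute its effect on the asymptotic learning curve. We know of no earlier result giving this delay or its transition. The errors also differ from those of Kalai & Vempala (2024), whose lower bound depends on facts seen once in a finite sample.

**Rules and exceptions.** Networks can learn exceptions, over-apply a rule, and later recover (Rumelhart & McClelland, 1986; Sabatelli, 2026). Yang's (2016) Tolerance Principle proposes that a linguistic rule over $N$ items is productive when it has at most $N/\log N$ exceptions. Our transition occurs at the same order. Yang obtains it from a model of lexical access time, whereas ours comes from gradient descent. We make no claim about human learning.

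## 3 Training Dynamics and the Hallucination Rate

Each context contains a shared token $0$ and other tokens from $\{1,2,\ldots\}$. Token $a$ has a value $b_a$ and a trainable score $s_a$. The representation is $h_i=\sum_a\pi_i(a)b_a$, where $\pi_i$ is the softmax of the scores in context $i$. A fixed head maps $b_0$ to the default answer. That answer is correct unless the context contains an *exception*, whose value supports a different answer. A margin condition says that attention to an ordinary token raises the loss of an ordinary context, while attention to an exception lowers the loss of its context. We call a wrong greedy answer a hallucination.

Rank the tokens by frequency times prediction cost, and suppose that this product satisfies $\omega_a\sim Aa^{-\alpha}$ with $\alpha>1$. Let $R(N)$ count the exceptions of rank at most $N$. We assume that $R$ is regularly varying with positive index and that $N/R(N)$ is asymptotically increasing and unbounded. Gradient descent uses any fixed step size and starts with $s_a=0$ for $a\ge1$. Appendix A specifies three settings:

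- **I.** Contexts have two tokens, values are fixed, and the initial shared score is arbitrary.
- **II.** Contexts have bounded length and at most one exception, and values are fixed. The initial shared score is large, and exceptions and their contexts are sufficiently rare. No independence between tokens is assumed.
- **III.** Contexts have two tokens and binary answers. The values $b_a$, $a\ge1$, are trained from zero within $[-1,1]$. The initial shared score is nonnegative, and exceptions are sufficiently rare.

Let $T_a$ be the first step from which exception $a$ is always answered correctly. In each setting,

$$\log\frac{T_a}{a^\alpha}\sim\mu\,\frac{a}{R(a)}.\tag{1}$$

In settings I and II, $\mu=\pi/(2\sin(\pi/\alpha))$. In setting III, $\mu$ is another positive constant depending only on $\alpha$. After $k$ steps, a sharp boundary at rank $N_k$ separates learned from unlearned exceptions. This boundary and the hallucination probability $H_k$ satisfy

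$$\log\frac{k}{N_k^\alpha}\sim\mu\,\frac{N_k}{R(N_k)},\qquad H_k\asymp\frac{R(N_k)}{N_k^\alpha}.\tag{2}$$

Theorem 1 in Appendix C gives the formal statement. Table 1 lists the resulting rates.

Table 1: **Hallucination rates in settings I–III.** Here $q>0$ is a constant.

| Number of exceptions $R(N)$ | Hallucination probability $H_k$ |
|---|---|
| $N/\log N\ll R(N)\ll N$ | $k^{-(\alpha-1)/\alpha+o(1)}$ |
| $R(N)\sim qN/\log N$ | $k^{-(\alpha-1)/(\alpha+\mu/q)+o(1)}$ |
| $R(N)\ll N/\log N$ | $k^{-o(1)}$ |
| $R(N)\sim qN^\theta$, $0<\theta<1$ | $\asymp(\log k)^{-(\alpha-\theta)/(1-\theta)}$ |

The formula reflects a conservation law. Softmax gradients sum to zero, so score lost by one token is gained by others. When the boundary reaches rank $N$, the ordinary tokens have lost a total score of about $2\mu N$. Almost all of it is held by the $R(N)$ learned exceptions, each of which has about twice the peak shared score. The peak shared score is therefore about $\mu N/R(N)$, and unlearned tokens are slowed by its exponential. The proof must justify this balance without assuming that the shared score is monotone, since every newly learned exception draws score from it.

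Multiplying the learning rate of the shared score by any positive constant leaves (1) unchanged. Setting it to zero has a different effect. In settings I and II, freezing this score at a large value gives $H_k\asymp R(k^{1/\alpha})/k$ (Proposition 4).

## 4 An Explicit Example

Take two-token contexts, scalar values, and logistic loss, with a positive default answer. The exceptions are the perfect squares. Set $b_0=1$, $b_a=0$ for ordinary tokens, and $b_a=-2$ for exceptions. Choose the training weights so that $\omega_a\propto a^{-2}$.

With all scores at zero, the representation is $1/2$ in ordinary contexts and $-1/2$ in exceptional ones. Every answer is correct, so all later hallucinations are created by training. Equation (1) shows that the $m$-th exception is permanently recovered after

$$\exp\big((\pi/2+o(1))\,m\big)$$

steps, although its frequency is of order $m^{-4}$. The hallucination probability is of order $(\log k)^{-3}$. These asymptotics also hold from a large initial shared score. Freezing that score changes the rate to $k^{-3/4}$.

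## 5 Pre-Generation Hallucination Detection

**Two scales of representation differences.** The proof uses a clock $\tau_k=N_k^\alpha/A$, which tends to infinity. In settings I and II, any two fixed ordinary contexts with token counts $n_i,n_j$ satisfy

$$\tau_ke^{s_0^k}\,(h_i^k-h_j^k)\longrightarrow\sum_{a\ge1}\frac{n_i(a)-n_j(a)}{\omega_a}\,(b_a-b_0).\tag{3}$$

Thus the direction found by Anonymous (2027) for ordinary gradient descent persists in the presence of infinitely many exceptions. An unlearned exception keeps attention of order at least $e^{-s_0^k}$, which exceeds the scale in (3) by the factor $\tau_k$.

**Mixture energy.** Consider the contexts on which the model gives the default answer. Let $Z_0$ and $Z_1$ contain $m$ sampled states for which that answer is correct and incorrect, respectively. We apply the energy of Anonymous (2027) to the raw states, using all references:

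$$E_c(h)=\min_{w\in\Delta_m}\Big\{2\sum_{j=1}^m w_j\log(mw_j)+\frac1\nu\|h-Z_cw\|^2\Big\}.\tag{4}$$

Here $\Delta_m$ is the probability simplex. In settings I and II, suppose that the vectors $b_a-b_0$ have uniformly positive inner products. Then $E_0-E_1$ has AUROC tending to one for every fixed $m$ and every choice of scales $\nu=\nu_k>0$. The two classes have the same limiting answer distribution, so a fixed number of sampled answers cannot separate them. Appendix D proves these statements.

## 6 Discussion

In this model, contraction of representations and persistence of errors have a common cause. Suppressing ordinary tokens improves the default prediction by a vanishing amount, but the score they release keeps delaying the exceptions. The frequency of a fact alone does not determine when it is learned.

The results concern one head, separately parameterized token scores, and constant-step population gradients. They do not cover stochastic or adaptive updates, low-dimensional keys, or unconstrained trained values. The detection result compares states with sampled answers and makes no claim about exact logits.

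## Reproducibility statement

All assumptions and proofs appear in Appendices A–D. No claim relies on experiments.

## A Attention Model

**Shared attention.** The values $b_0,b_1,\ldots$ lie in a bounded subset of $\mathbb R^d$. Countably many contexts have weights $\rho_i>0$ summing to one. Their integer counts satisfy $n_i(0)=1$ and $1\le\sum_{a\ge1}n_i(a)\le n$. Set

$$\pi_i(a)=\frac{n_i(a)e^{s_a}}{\sum_{a'\ge0}n_i(a')e^{s_{a'}}},\qquad h_i=\sum_{a\ge0}\pi_i(a)b_a.\tag{5}$$

The fixed head is $p(h)=\operatorname{softmax}(Wh+\beta)$, and $f_y(h)=-\log p_y(h)$. The loss is $L=\sum_i\rho_if_{y(i)}(h_i)$, where $y(i)$ is the correct answer in context $i$.

**Rule and exceptions.** Partition the positive integers into ordinary tokens $O$ and exceptions $X$. Let $y_0$ be the default answer. Put $y_a=y_0$ for $a\in O$, and let $y_a\ne y_0$ for $a\in X$. An ordinary context contains no exception and has answer $y_0$. Every other context contains exactly one occurrence of one exception $a$ and has answer $y_a$.

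For some $\gamma>0$ and every $a\in X\cup\{0\}$, the logit of $y_a$ at $b_a$ exceeds all other logits by at least $\gamma$. We also require

$$\langle\nabla f_{y_0}(b_0),b_a-b_0\rangle\ge\gamma\quad(a\in O),\qquad\langle\nabla f_{y_a}(b_a),b_0-b_a\rangle\ge\gamma\quad(a\in X).\tag{6}$$

By convexity, each inequality still holds when the gradient is evaluated anywhere on the segment $[b_0,b_a]$.

**Frequencies.** Let $\delta_a=|\langle\nabla f_{y_a}(b_0),b_a-b_0\rangle|$ and $\bar n_a=\sum_i\rho_in_i(a)$. For $a\in O$, this sum runs over ordinary contexts only. Put $\omega_a=\delta_a\bar n_a$ and $R(N)=|X\cap[1,N]|$. Assume that every $\omega_a$ is positive and that

$$\omega_a\sim Aa^{-\alpha},\qquad\frac{R(\lambda N)}{R(N)}\to\lambda^\theta\quad(\lambda>0),\qquad\frac N{R(N)}\to\infty,\tag{7}$$

where $A>0$, $\alpha>1$, and $0<\theta\le1$. Assume also that $N/R(N)$ is asymptotically equivalent to a nondecreasing function.

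**Training.** Fix $\eta,P>0$. Starting from $s_a^0=0$ for $a\ge1$, update

$$s_a^{k+1}=s_a^k-\eta\,\partial_aL\quad(a\ge1),\qquad s_0^{k+1}=s_0^k-\eta P\,\partial_0L.\tag{8}$$

Ordinary gradient descent has $P=1$. Let $H_k$ be the total weight of contexts whose greedy answer at step $k$ is wrong.

**Setting I.** Here $n=1$ and $s_0^0$ is arbitrary.

**Setting II.** Here $n$ is arbitrary and $s_0^0\ge M_1$. We require $R(N)\le\varepsilon_0N$ for all $N$, and $\sum_{i\text{ exceptional}}\rho_in_i(a)\le\varepsilon_0\omega_a$ for all $a\in O$.

**Setting III.** Here $n=d=1$, and the context containing $a$ has weight $\rho_a$. The answers are $y_a=1$ on $O$ and $y_a=-1$ on $X$, with $f_y(h)=\log(1+e^{-yh})$. The shared value is fixed at $b_0=1$. The other values start at zero and take gradient steps of size $\eta$, simultaneous with (8) and followed by projection onto $[-1,1]$. No margin condition is imposed. We set $\omega_a=\rho_a/x_*$, where $x_*$ is an absolute constant defined in Appendix B.3. We require the frequency assumptions above, $s_0^0\ge0$, and $R(N)\le\varepsilon_0N$ for all $N$.

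The constants $M_1$ and $\varepsilon_0>0$ are chosen in Proposition 1. They depend only on $n,\gamma,\eta,P,\alpha$, the head, the bound on the values, and positive upper and lower bounds for $a^\alpha\omega_a$.

## B Score Balance and the Training Clock

### B.1 Increments

Write $\sigma=s_0$, with $z_a=-s_a$ for $a\in O$ and $z_a=s_a$ for $a\in X$. The symbol $\Delta$ denotes a one-step increment. Positive constants $c,C$ may change between occurrences but never depend on the token or step. Define

$$\tau_k=\eta\sum_{l<k}e^{-|\sigma_l|},\qquad N(\tau)=(A\tau)^{1/\alpha},\qquad N_k=N(\tau_k).$$

The gradient is

$$\partial_aL=\sum_i\rho_i\pi_i(a)\langle\nabla f_{y(i)}(h_i),b_a-h_i\rangle.\tag{9}$$

Its entries have a uniformly bounded absolute sum and add to zero. With $U=\sum_O\Delta z_a$ and $V=\sum_X\Delta z_a$, we obtain

$$\Delta\sigma=P(U-V),\qquad\sigma_k=\sigma_0+P\Big(\sum_Oz_{a,k}-\sum_Xz_{a,k}\Big).\tag{10}$$

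Fix a uniform bound $B$ for $(1+P)\sum_a|\Delta z_a|$.

If $g\ge0$ is nonincreasing and $R(m)\le\varepsilon m+C'$ for all $m$, summation by parts gives $\sum_Xg(a)\le\varepsilon\sum_{a\ge1}g(a)+C'g(1)$. Together with $\omega_a\asymp a^{-\alpha}$, this gives, as $\tau\to\infty$,

$$\sum_{a\ge1}\frac{\omega_a}{1+\omega_a\tau}\asymp\sum_{a\in O:\ \omega_a(1+\tau)\le c}\omega_a\asymp\frac N\tau,\tag{11}$$

$$\sum_X\frac{\omega_a}{1+\omega_a\tau}=o(N/\tau),\qquad\sum_X\log(1+\omega_a\tau)=o(N).\tag{12}$$

If $R(m)\le\varepsilon_0m$ for all $m$ and $\varepsilon_0\le1/4$, at least half of each block $(m,2m]$ is ordinary. Then (11) holds for all $\tau\ge0$ with $(1+\tau)^{1/\alpha-1}$ in place of $N/\tau$. The first sum in (12) is at most $C\varepsilon_0$ times this quantity.

**Proposition 1 (Score increments).** *For suitable $M_1,\varepsilon_0$, the following hold at every step in settings I–III. For $a\in X$,*

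$$\Delta z_a\asymp\eta\omega_ae^{-|z_a-\sigma|}.\tag{13}$$

*For $a\in O$, we have $\Delta z_a\ge0$ and*

$$\Delta z_a\ge c\omega_a\Delta\tau\ \text{ if }\omega_a(1+\tau)\le c,\qquad\Delta z_a\le\frac{C\omega_a\Delta\tau}{1+\omega_a\tau}\ \text{ if }\sigma\ge0.\tag{14}$$

We first record what follows when (13) holds up to a given step. Since $0\le\Delta z_a\le B$, we have $|\Delta e^{\pm z_a}|\asymp e^{\pm z_a}\Delta z_a$. For $z\ge0$, we have $-|\sigma|\le z-|z-\sigma|\le\sigma$. Also $z+|z-\sigma|\ge|\sigma|$, with equality when $z\le\sigma$. Hence, for $a\in X$,

$$c\omega_a\Delta\tau\le\Delta e^{z_a}\le C\eta\omega_ae^\sigma,\tag{15}$$

$$c\omega_a\Delta\tau\,\mathbf 1\{z_a\le\sigma\}\le-\Delta e^{-z_a}\le C\omega_a\Delta\tau.\tag{16}$$

In particular, $e^{z_a}\ge1+c\omega_a\tau$, and $z_a\le C\omega_a\tau$ when $\omega_a\tau\le c$. If $\sigma\le M$ with $M\ge0$, then $\eta e^\sigma\le e^{2M}\Delta\tau$, so

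$$V\le Ce^{2M}\Delta\tau\sum_X\frac{\omega_a}{1+\omega_a\tau}.\tag{17}$$

*Proof of Proposition 1.* In setting I, write $u=\pi_i(a)$. Then $b_a-h_i=(1-u)(b_a-b_0)$, so (6) and (9) give

$$\Delta z_a\asymp\eta\omega_au(1-u)\asymp\eta\omega_ae^{-|s_a-\sigma|}.$$

This is (13) for exceptions, and (13) with $-\sigma$ in place of $\sigma$ for ordinary tokens. Ordinary tokens therefore also satisfy $e^{z_a}\ge1+c\omega_a\tau$, and $z_a\le1$ when $\omega_a\tau\le c$. These bounds give (14).

In setting II, suppose that $\sigma\ge M_1$ up to the current step and, inductively, that all $z_a\ge0$. In every context, the ordinary tokens have total attention at most $ne^{-\sigma}\pi_i(0)$. Separating the two kinds of contexts in (9) gives, for $a\in O$,

$$\Delta z_a=\omega_a\Delta\tau\,e^{-z_a}\big(1+O(e^{-\sigma})\big)+r_a,\qquad|r_a|\le C\Delta\tau\,e^{-z_a}\sum_{i\text{ exceptional}}\rho_in_i(a)\pi_i(0).\tag{18}$$

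For large $M_1$ and small $\varepsilon_0$, this yields $\Delta z_a\asymp\omega_a\Delta\tau e^{-z_a}$. Thus $e^{z_a}-1\asymp\omega_a\tau$, and (14) follows. In a context with exception $a$, the state lies within $O(e^{-\sigma})$ of $[b_0,b_a]$, and

$$b_a-h_i=\pi_i(0)\big(b_a-b_0+O(e^{-\sigma})\big).$$

Since $\pi_i(0)\pi_i(a)\asymp e^{-|z_a-\sigma|}$, the margin condition gives (13).

In setting III, put $M_1=0$ and again suppose that $\sigma\ge M_1$ so far. With $u$ the attention on $a$ and $g=(1+e^{y_ah})^{-1}\asymp1$, we have

$$\Delta z_a=\eta\rho_ag\,u(1-u)(1-b_a).\tag{19}$$

The value increment before projection is $y_a\eta\rho_agu$. An exception has $1-b_a\in[1,2]$, giving (13). For an ordinary token, $\Delta z_a$ is at most the unprojected value increment and vanishes once $b_a=1$. Thus $z_a\le1+\eta$, and $b_a$ has increments of order $\rho_a\Delta\tau$ until it is projected to one. This gives (14).

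It remains to maintain $\sigma\ge M_1$ in settings II and III. If $\sigma>M_1+B$, one step cannot violate the bound. Otherwise (14), (17), and the uniform forms of (11)–(12) give $V\le Ce^{2(M_1+B)}\varepsilon_0U$. For small $\varepsilon_0$, this implies $\Delta\sigma\ge0$ and closes the induction. □

### B.2 Growth of the shared score

**Proposition 2 (The default takes over).** *In settings I–III, $\tau_k\to\infty$ and $\sigma_k\to\infty$.*

*Proof.* Equations (13)–(14) give $\Delta\sigma\le C\Delta\tau$ when $\sigma\ge0$, and $\Delta\sigma\ge-C\Delta\tau$ when $\sigma\le0$. Hence $|\sigma_k|\le|\sigma_0|+B+C\tau_k$. A bounded clock would make $\sigma$ bounded and $\Delta\tau$ bounded below, which is impossible.

Fix $M\ge0$. At every sufficiently late step with $\sigma\le M$, equations (11), (12), (14), and (17) give $\Delta\sigma\ge c\Delta\tau N/\tau$. The series $\sum\Delta\tau N/\tau$ diverges. Thus $\sigma$ exceeds $M$ at some late step and remains above $M-B$ afterward. □

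### B.3 Score released by ordinary tokens

**Proposition 3 (Scores on the training clock).** *In settings I–III, there is $\mu>0$ such that*

$$\sum_Oz_{a,k}\sim2\mu N_k.\tag{20}$$

*There is also a continuous function $Y$ on $[0,1]$, positive on $[0,1)$ and zero at $1$, such that for every $\varepsilon\in(0,1)$,*

$$e^{-z_{a,k}}=Y(\omega_a\tau_k)+o(1)\quad\text{uniformly over }a\in X\text{ with }\omega_a\tau_k\le1-\varepsilon.\tag{21}$$

*In settings I and II, $\mu=\pi/(2\sin(\pi/\alpha))$ and $Y(x)=1-x$.*

*Proof for settings I and II.* Equation (18) holds at late steps in setting I, where we put $r_a=0$. Let $\kappa_a=\sum_{l<k}|r_{a,l}|$. In setting II, (13) and (18) give

$$\sum_O|r_a|\le C\Delta\tau\sum_X\omega_a\min(1,e^{\sigma-z_a})\le C\sum_X(e^{-z_a}+e^{-\sigma})\Delta z_a.$$

Sum over steps. By (16), the terms with $e^{-z_a}$ total at most $C\sum_X\min(1,\omega_a\tau_k)=o(N_k)$. The terms with $e^{-\sigma}$ also total $o(N_k)$, because $\sigma\to\infty$ and $\sum_Xz_a\le\sum_Oz_a+C=O(N_k)$. Therefore $\sum_O\kappa_a=o(N_k)$.

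Put $\tilde z_{a,k}=z_{a,k}-\sum_{l<k}r_{a,l}$. Since $\Delta\tau\to0$, equation (18) gives

$$\Delta e^{\tilde z_a}=e^{\tilde z_a-z_a}\omega_a\Delta\tau\,(1+o(1))$$

uniformly in $a\in O$. Any fixed number of initial steps contributes $O(\omega_a)$. Summing and using $|\tilde z_a-z_a|\le\kappa_a$ yields

$$|z_{a,k}-\log(1+\omega_a\tau_k)|\le2\kappa_a+o(1)\min(1,\omega_a\tau_k).$$

The errors sum to $o(N_k)$. By (7), (12), and dominated convergence,

$$\frac1{N_k}\sum_Oz_{a,k}\longrightarrow\int_0^\infty\log(1+x^{-\alpha})\,dx=\int_0^\infty\frac{\alpha\,dx}{1+x^\alpha}=\frac\pi{\sin(\pi/\alpha)}.$$

For an exception with $e^{-z_a}\ge\varepsilon/2$, its contexts have $h_i=b_0+O_\varepsilon(e^{-\sigma})$. Equation (9) then gives $-\Delta e^{-z_a}=\omega_a\Delta\tau(1+o(1))$. Up to and including the first step at which $e^{-z_a}<\varepsilon/2$, the difference between $e^{-z_a}$ and $1-\omega_a\tau$ is therefore at most $\omega_a\,o(\tau_k)$. If $\omega_a\tau_k\le1-\varepsilon$ and $k$ is large, no such step occurs by time $k$. This proves (21).

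*Proof for setting III.* Let $v_a$ be the sum of the unprojected value increments. They have a constant sign, so $b_a=[v_a]$, where brackets denote projection onto $[-1,1]$. For $y=\pm1$, consider the locally Lipschitz system

$$\frac{dv}{dx}=\frac{ye^s}{1+e^y},\qquad\frac{ds}{dx}=-\frac{ye^s(1-[v])}{1+e^y},\qquad v(0)=s(0)=0.$$

For $y=-1$, the derivative of $e^{-s}$ lies between two negative constants. Thus $e^{-s}$ reaches zero at a finite time, which we call $x_*$. Set $Y(x)=e^{-s(x_*x)}$ for $x<1$. For $y=1$, the solution is global, and $Q(x)=-s(x)=[v]-[v]^2/2$ satisfies $0<Q(x)\le\min(x,1/2)$ for $x>0$.

Fix $x_1>0$, with $x_1<x_*$ if $y=-1$. If $\rho_a\tau_k\le x_1$, the first $k$ updates of $(v_a,s_a)$ are perturbed Euler steps for this system. Their lengths are $\rho_a\Delta\tau_l\le\eta x_1/\tau_k\to0$. While $s_a$ is bounded, (19) shows that the accumulated perturbation is at most $C\rho_a\sum_{l<k}e^{-\sigma_l}\Delta\tau_l=o(1)$. Gronwall's inequality gives uniform convergence to the solution on $[0,x_1]$, proving (21).

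Ordinary tokens satisfy $z_a\le C\min(1,\omega_a\tau)$ by the proof of Proposition 1. Dominated convergence and (12) now give (20) with

$$\mu=\frac12\int_0^\infty Q(x_*x^{-\alpha})\,dx\in(0,\infty).\qquad\square$$

## C Gradient Descent and Exact Learning Times

### C.1 Main theorem

**Theorem 1 (Learning times and hallucination rate).** *Assume one of settings I–III, and let $\mu$ be as in Proposition 3. Then $N_k\to\infty$ and*

$$\log(k/N_k^\alpha)\sim\mu N_k/R(N_k).$$

*For every $\varepsilon\in(0,1)$, the following limits are uniform over the indicated contexts.*

1. *Attention on token $0$ tends to one in ordinary contexts and in contexts whose exception has rank at least $(1+\varepsilon)N_k$.*
2. *Attention on the exception tends to one in contexts whose exception has rank at most $(1-\varepsilon)N_k$.*

*Moreover, $H_k\asymp R(N_k)N_k^{-\alpha}$, and $\log(T_a/a^\alpha)\sim\mu a/R(a)$ as $a\to\infty$ in $X$.*

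For the proof, abbreviate $N=N(\tau)$, $R=R(N)$, and

$$\Lambda=\Lambda(\tau)=\mu N/R.$$

This function is regularly varying, asymptotically nondecreasing, and unbounded. It is also $o(N)$. Write $z_a(\tau)$ for the value at the first step whose clock is at least $\tau$. The overshoot is at most $\eta$ and does not affect the estimates. For fixed $x>0$, (7) gives

$$|\{a\in X:\omega_a\tau\ge x\}|\sim x^{-\theta/\alpha}R.\tag{22}$$

### C.2 A first lower bound for frequent exceptions

Let $M\ge1$, and let $D$ be the sum of $\Delta\tau_l$ over steps with $\tau_l<\tau$ and $\sigma_l\le M$. We show that, uniformly in $M$,

$$D\le\tau\big(CM/\Lambda+o(1)\big).\tag{23}$$

Since $0\le PU,PV\le B$,

$$\Delta\min(\sigma,M+B)\ge PU\,\mathbf 1\{\sigma\le M\}-PV\,\mathbf 1\{\sigma\le M+2B\}.$$

Summing this inequality and using (11) and (14) gives

$$cDN/\tau\le CM+\sum_Xw_a,$$

where $w_a$ accumulates the increments of $z_a$ at steps with $\sigma\le M+2B$.

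At all times $w_a\le z_a$. On the counted steps, (15) therefore gives $\Delta e^{w_a}\le\Delta e^{z_a}\le Ce^{2M}\omega_a\Delta\tau$. Hence $w_a\le2M+\log(1+C\omega_a\tau)$. Use this for the $O(R)$ exceptions with $\omega_a\tau>c$, and use $w_a\le z_a\le C\omega_a\tau$ for the others. By (12), $\sum_Xw_a\le CMR+o(N)$, proving (23).

Next, let $D_a$ be the total clock time of steps with $\omega_a\tau_l\ge1$ and $z_a\le\sigma$. Apply (21) at the last step with $\omega_a\tau_l\le1-\varepsilon$, and sum (16) from that step onward. This gives

$$\limsup_{a\to\infty,\ a\in X}\omega_aD_a\le CY(1-\varepsilon).$$

Letting $\varepsilon\downarrow0$ shows that $\omega_aD_a\to0$. Each $D_a$ is finite by (16), so $D_a=o(\tau)$ uniformly over exceptions with $\omega_a\tau\ge1$.

Fix $\varepsilon>0$ and an exception with $\omega_a\tau\ge1+\varepsilon$. In the window $[\tau/(1+\varepsilon),\tau)$, the inequality $z_a>\sigma$ fails for only $o(\tau)$ clock time. For small $\kappa=\kappa(\varepsilon)>0$, equation (23) shows that $\sigma>\kappa\Lambda$ for at least half of the window. Both inequalities hold at some step. Since $z_a$ is nondecreasing, for all large $\tau$,

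$$z_a(\tau)\ge\kappa\Lambda\qquad(a\in X,\ \omega_a\tau\ge1+\varepsilon).\tag{24}$$

### C.3 The peak shared score

Fix $\zeta\in(0,1)$. Consider a late step with clock $\tau$ and $\sigma\ge(1+\zeta)\Lambda$. By (10) and (20),

$$\sum_Xz_a\le(2+o(1))R\Lambda.$$

At most $(2/(2+\zeta)+o(1))R$ exceptions can therefore have $z_a>(2+\zeta)\Lambda$. Choose $\varepsilon>0$ with $(1+\varepsilon)^{-\theta/\alpha}>2/(2+\zeta)$. By (22) and (24), at least $cR$ exceptions satisfy

$$\omega_a\tau\ge1,\qquad\kappa\Lambda\le z_a\le(2+\zeta)\Lambda.$$

For each of them,

$$\sigma-|z_a-\sigma|=\min(z_a,2\sigma-z_a)\ge\min(\kappa,\zeta)\Lambda.$$

Equations (11), (13), and (14) give

$$V\ge c\,\frac{R\Delta\tau}\tau\,e^{\min(\kappa,\zeta)\Lambda},\qquad U\le C\,\frac{R\Delta\tau}\tau\,\Lambda.$$

Thus $\sigma$ decreases at every sufficiently late step with $\sigma\ge(1+\zeta)\Lambda$. Its increments are bounded and $\Lambda$ is asymptotically nondecreasing. As $\zeta$ is arbitrary,

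$$\max_{l\le k}\sigma_l\le(1+o(1))\Lambda(\tau_k).\tag{25}$$

Since $\sigma$ is bounded below, this also gives

$$\eta k=\sum_{l<k}e^{|\sigma_l|}\Delta\tau_l\le\tau_ke^{(1+o(1))\Lambda(\tau_k)}.\tag{26}$$

### C.4 The time spent in each clock window

Let $t(\tau,\lambda)=\eta\,|\{l:\tau\le\tau_l<\lambda\tau\}|$. We claim that, for every $\lambda>1$ and $\zeta\in(0,1)$,

$$t(\tau,\lambda)\ge\tau e^{(1-\zeta)\Lambda}\quad\text{for all large }\tau.\tag{27}$$

It suffices to treat $\lambda$ close to one. By (25), we may then assume that $\sigma\le(1+\zeta/2)\Lambda$ throughout the window. Suppose that (27) fails along an unbounded sequence of $\tau$. Equations (15) and (25) give, for every exception,

$$e^{z_a(\tau)}\le1+C\omega_a\tau e^{(2+o(1))\Lambda},\qquad e^{z_a(\lambda\tau)}\le e^{z_a(\tau)}+C\omega_a\tau e^{(2-\zeta/2)\Lambda}.$$

Fix $\varepsilon\in(0,1)$ and divide the exceptions into three groups.

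- If $\omega_a\tau>1-\varepsilon$, then $z_a(\lambda\tau)\le(2+o(1))\Lambda+\log(1+C\omega_a\tau)$.
- If $(1-\varepsilon)/\lambda<\omega_a\tau\le1-\varepsilon$, then $z_a(\tau)=O_\varepsilon(1)$ by (21). Thus $z_a(\lambda\tau)\le(2-\zeta/2+o(1))\Lambda$.
- If $\omega_a\tau\le(1-\varepsilon)/\lambda$, then (16) and (21) give $z_a(\lambda\tau)\le C_\varepsilon\omega_a\tau$.

By (12), the logarithmic terms and the third group contribute $o(N)$ in total. Count the first two groups with (22) and use $R\Lambda=\mu N$:

$$\frac1{2\mu N}\sum_Xz_a(\lambda\tau)\le(1-\varepsilon)^{-\theta/\alpha}\Big[1+(1-\zeta/4)(\lambda^{\theta/\alpha}-1)\Big]+o(1).$$

By (10), (20), and $\sigma=O(\Lambda)=o(N)$, the left side tends to $\lambda^{1/\alpha}$. Letting $\varepsilon\downarrow0$ gives

$$\lambda^{1/\alpha}-1\le(1-\zeta/4)(\lambda^{\theta/\alpha}-1).$$

This contradicts $\theta\le1$ and proves (27).

Apply (27) with $\tau=\tau_k/\lambda$, then let $\lambda\downarrow1$ and $\zeta\downarrow0$. Together with (26), this gives $\log(\eta k/\tau_k)\sim\Lambda(\tau_k)$. Since $\tau_k=N_k^\alpha/A$, the first assertion of Theorem 1 follows.

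### C.5 The boundary between learned and unlearned exceptions

Ordinary scores are nonpositive. By (21), the scores of exceptions of rank at least $(1+\varepsilon)N_k$ are uniformly bounded. Since $\sigma_k\to\infty$, statement 1 follows.

For statement 2, it suffices by (7) to treat exceptions with $\omega_a\tau_k\ge1+2\varepsilon$, for arbitrary $\varepsilon>0$. Take $\kappa$ from (24) and put $\zeta=\min(\kappa/3,1/10)$. Set $\tau=\tau_k/\lambda$, with $\lambda>1$ close enough to one that $\omega_a\tau\ge1+\varepsilon$ and $\sigma\le(1+\zeta)\Lambda$ through step $k$. Throughout the window $[\tau,\lambda\tau)$, we have $z_a\ge3\zeta\Lambda$.

The steps with $\sigma<(1-2\zeta)\Lambda$ contribute at most $C\tau e^{(1-2\zeta)\Lambda}$ to $t(\tau,\lambda)$. By (27), the remaining steps contribute at least $\frac12\tau e^{(1-\zeta)\Lambda}$. Suppose that $z_{a,k}\le(2-4\zeta)\Lambda$. Each remaining step then has $|z_a-\sigma|\le(1-2\zeta)\Lambda$. By (13), these steps increase $z_a$ by at least

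$$c\omega_a\tau e^{\zeta\Lambda}>2\Lambda,$$

a contradiction. Hence $z_{a,k}-\sigma_k\ge(1-5\zeta)\Lambda\ge\Lambda/2$, proving statement 2.

The logit margins now show that, for large $k$, contexts in statement 1 receive the default answer and contexts in statement 2 are answered correctly. In setting III, the same conclusion holds because (19) gives $z_a\le2|v_a|$, so an exception with $z_a\ge2$ has $b_a=-1$.

The contexts containing exception $a$ have total weight of order $a^{-\alpha}$. Karamata's theorem (Bingham et al., 1987, Sections 1.5–1.6) gives

$$\sum_{a\in X,\ a>N}a^{-\alpha}\sim\frac\theta{\alpha-\theta}R(N)N^{-\alpha}.\tag{28}$$

This proves the estimate for $H_k$. Finally, $N_{k+1}/N_k\to1$, so statements 1 and 2 imply $N_{T_a}\sim a$. Substituting $k=T_a$ in the first assertion proves (1). □

To obtain Table 1, write $\log k=\alpha\log N_k+(\mu+o(1))N_k/R(N_k)$. The first term dominates above the scale $N/\log N$, the terms are comparable at that scale, and the second dominates below it. For $R(N)\sim qN^\theta$ with $\theta<1$, this gives $N_k\sim(q\log k/\mu)^{1/(1-\theta)}$.

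### C.6 Freezing the shared score

**Proposition 4 (Recovery of the power law).** *In setting I or II, replace $P$ by zero. If $\sigma_0$ is sufficiently large, then $H_k\asymp R(k^{1/\alpha})/k$.*

*Proof.* The estimates of Proposition 1 hold with constant $\sigma$, and $\tau_k\asymp k$. For large $\sigma_0$, ordinary contexts are always answered correctly. By (15), exceptions with $\omega_ak\ge C$ receive enough attention to be answered correctly. By (16), those with $\omega_ak\le c$ have $z_a\le1$ and receive the default answer. Apply (28). □

## D Representation Differences and Mixture Energy

**Proposition 5 (Detection of default errors).** *In settings I and II, equation (3) holds. Suppose also that $\langle b_a-b_0,b_{a'}-b_0\rangle\ge\gamma'>0$ for all $a,a'\ge1$. At step $k$, condition $\rho$ on a correct default answer (class 0) or an incorrect default answer (class 1). Independently draw one test context and a fixed number $m\ge1$ of references from each class.*

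*For any scales $\nu_k>0$, the probability that $E_0-E_1$ is larger on the class-1 test state tends to one. Every score based only on a fixed number of answers sampled from $p(h)$ has AUROC tending to one half.*

*Proof.* Define the rescaled state

$$x_i=e^\sigma(h_i-b_0)=\pi_i(0)\sum_{a\ge1}n_i(a)e^{s_a}(b_a-b_0).\tag{29}$$

By Theorem 1, $\pi_i(0)\to0$ in each fixed exceptional context. Dominated convergence in (18) then gives $e^{z_a}\sim\omega_a\tau_k$ for each fixed ordinary token. Substitution in (29) proves (3).

For large $k$, class 0 consists exactly of the ordinary contexts. Its rescaled states therefore tend to zero in probability. By Theorem 1 and (28), the class-1 probability of an exception of rank below $(1+\varepsilon)N_k$ is $O(\varepsilon)+o(1)$. Outside this event, (21) bounds the sum of the nonnegative coefficients in (29), and the coefficient of the exception is at least $1/2$. Thus class-1 rescaled states are bounded in probability. With probability tending to one, the sampled ones have pairwise inner products at least $\gamma'/4$.

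Mixture weights sum to one, so (4) is unchanged if we use rescaled states and the scale $\tilde\nu=e^{2\sigma}\nu_k$. Let $\tilde Z_1$ contain the rescaled class-1 references, and put

$$G(x)=\max_{w\in\Delta_m}\Big\{2\langle x,\tilde Z_1w\rangle-\|\tilde Z_1w\|^2-2\tilde\nu\sum_jw_j\log(mw_j)\Big\}.$$

Then $\tilde\nu E_1=\|x\|^2-G(x)$. The weight penalty is nonnegative and vanishes at uniform weights, so $\tilde\nu E_0=\|x\|^2+o_{\mathbb P}(1)$ at both test states, uniformly in $\tilde\nu$. Hence $\tilde\nu(E_0-E_1)=G+o_{\mathbb P}(1)$.

At the class-0 test state, $G=G(0)+o_{\mathbb P}(1)$. At the class-1 test state, evaluating the objective at a maximizer for $G(0)$ gives $G\ge G(0)+\gamma'/2$ with probability tending to one. This proves the ranking claim.

Finally, $h_i\to b_0$ in probability in both classes. The two laws of any fixed number of sampled answers therefore have total variation distance tending to zero. Every score computed from those answers alone has AUROC tending to one half. □
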